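# The sharp window length for false alarm control in online detection of local changes in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz and Michailidis proposed to detect local changes in a $p$-dimensional Gaussian graphical model through the largest entry of a standardized Wishart matrix built from $w$ new observations. For graphs of bounded degree, they proved that the false alarm probability tends to its nominal value $\pi_0$ when $w\gg\log^3p$. We determine the asymptotic null distribution of this statistic for every window length. Their critical value is asymptotically exact if and only if $w\gg\sqrt{\log p}/\log\log p$. If $w\log\log p/\sqrt{\log p}\to a$, the false alarm probability tends to $1-(1-\pi_0)^{\operatorname{erf}(a/8)}$. An explicit correction restores the level $\pi_0$ uniformly over all $w\ge2$. These results allow polynomially growing degrees, and they cover every precision matrix of bounded condition number, sparse or not. For bounded degrees, a plug-in test has the same level after a burn-in of length $N\gg w+\log^3p$.

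## 1. Introduction

A Gaussian graphical model (GGM) describes the conditional dependence among $p$ variables through their precision matrix. When observations arrive sequentially, one wants to detect a change in this matrix quickly while keeping false alarms at a prescribed level. The number $w$ of observations collected before each decision is the detection delay, so it matters how small $w$ can be.

For changes that involve few edges, Keshavarz and Michailidis [12] introduced a test based on the $\ell_\infty$ norm of a standardized sample covariance matrix. Their critical value treats its $p(p+1)/2$ entries as independent. Their main result [12, Theorem 3.2] justifies this for graphs of bounded degree when $\log^3p=o(w)$. However, a sufficiently large change of constant size is already detectable when $w\asymp\log p$, and that theorem does not reach such windows. Changes spread over many edges are studied in [13].

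Two lines of work in extreme value theory bear on the problem.

(a) (Large samples) Gumbel limits for the largest sample correlation or covariance begin with Jiang [10]. They were extended to exponentially large $p$ in [3, 18], to point processes in [8], and to dependent coordinates in [3, 6, 7, 11, 19]. The results for covariances in these papers need at least $\log^3p=o(w)$. Cai and Jiang [4] allow faster growth of $p$ for sample *correlations* of independent spherical vectors. There the lengths of the vectors cancel, whereas here they cause the phase transition.

(b) (Dependence through a shared index) Matthews and Rukhin [15] and Jammalamadaka and Janson [9] obtained the limit law of the diameter of a Gaussian sample in fixed dimension. The latter authors note that it differs from the law of a maximum of independent distances. Heiny, Jiang, Pham and Qi [7] study a Gaussian field indexed by pairs, in which overlapping pairs have correlation $\rho$. They prove that $1-2\rho\gg\log\log p/\sqrt{\log p}$ suffices for its maximum to behave as under independence. Their application to sample covariances uses a normal approximation and assumes $\log^5p=o(w)$.

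The contributions of this paper are as follows.

(i) We give one formula for the asymptotic null distribution, valid uniformly over $w\ge2$ (Theorem 3.1). It yields a necessary and sufficient condition for the conclusion of [12, Theorem 3.2], the limit in the critical range, and a corrected critical value. The case $w=1$ has a different limit, which we also identify.

(ii) We replace bounded degree by a condition in the spirit of Berman [2], with no assumption on eigenvalues. Extensions to growing degrees and to soft sparsity were suggested in [12] without proof.

(iii) For a thresholded estimator of the precision matrix, we reduce the burn-in requirement from $N\gg w\log p$ with $w\gg\log^3p$ to $N\gg w+\log^3p$ with any $w\ge2$.

We use the Chen–Stein method [1], as in [10]. The idea of truncating the lengths of the vectors before Poisson approximation is taken from [9], and a related truncation appears in [7]. The main new step is to compute, uniformly in $w$, the fraction of exceedances that survive the truncation.

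Section 2 recalls the test. Sections 3 and 4 state the results for known and estimated precision matrices, and Section 5 concludes. Section 6 contains the proofs, which rely on Appendices A and B.

### 1.1 Notation

Throughout,
$$L=\log p,\qquad q=\frac{p(p+1)}2,\qquad \nu=\sqrt{L(w+L)}.$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry of a matrix. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\operatorname{erf}(s)=2\pi^{-1/2}\int_0^se^{-z^2}dz$.

The variable $Z$ is standard normal. For independent $V,V'\sim\mathcal N(0,I_w)$, put
$$S=\langle V,V'\rangle,\quad \vartheta_w=S/\sqrt w,\quad A=|V|^2,\quad A'=|V'|^2,\quad F(x)=\mathbb P(|S|\ge x).$$
The density and survival function of $\chi^2_w$ are $f$ and $G$.

Limits are taken as $p\to\infty$, and asymptotic inequalities are asserted for large $p$. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of a statement, but never on $p$ or $w$.

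## 2. Problem Formulation

We observe independent centered Gaussian vectors $X_1,X_2,\ldots\in\mathbb R^p$. Let $\Omega=\Sigma^{-1}$ be the precision matrix at time $t$. Under the null hypothesis $\mathbb H_{0,t}$, the vectors $X_{t+1},\ldots,X_{t+w}$ also have precision matrix $\Omega$. Under $\mathbb H_{1,t}$ they share a different one. The false alarm probability $\mathbb P_{\rm FA}$ of a test is its probability of rejection under $\mathbb H_{0,t}$.

### 2.1 Detection algorithm: oracle setting

Suppose that $\Omega$ is known, and set $Y_n=\Omega X_{t+n}$. The test of [12] is $T_t(\zeta)=\mathbb 1(\|E\|_\infty\ge\zeta)$, where
$$E_{ij}=\frac{\sum_{n=1}^w(Y_{n,i}Y_{n,j}-\Omega_{ij})}{\sqrt{w(\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2)}}.\tag{2.1}$$
For a level $\pi_0\in(0,1)$, the critical value $\zeta^\circ$ used there solves
$$q\,\mathbb P(|\vartheta_w|\ge\zeta^\circ)=-\log(1-\pi_0).\tag{2.2}$$

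### 2.2 Data driven case

When $\Omega$ is unknown, an estimate $\hat\Omega$ is computed from a burn-in sample of size $N$. Substituting it for $\Omega$ in $Y_n$ and in (2.1) defines $\hat E$ and $\hat T_t(\zeta)$.

## 3. Large-sample analysis of $T_t$

Let $R_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$.

**Assumption 3.1.** Fix $r\in(0,1)$, an exponent $0<\kappa<\frac13\wedge\frac{1-r}{1+r}$, and a sequence $\delta=\delta_p\ge0$ with $\delta\log p\to0$. We require that $|R_{ij}|\le r$ for $i\ne j$, and that each row of $R$ has at most $p^\kappa$ entries larger than $\delta$ in absolute value.

The assumption of [12] implies this one with $\delta=0$. Assumption 3.1 also holds whenever the condition number of $\Omega$ is at most a constant $K_0>1$. Indeed, the spectrum of $R$ then lies in $[1/K_0,K_0]$. Hence $|R_{ij}|\le1-1/K_0$ for $i\neq j$ and $\sum_jR_{ij}^2\le K_0$, and we may take $\delta=p^{-\kappa/3}$.

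**Definition 3.1.** Set
$$\theta=\theta_{p,w}=\operatorname{erf}(\tau),\qquad \tau=\frac{w-1}{4\sqrt{\log p}}\,\log\Big(e+\frac{\log p}{w}\Big).$$

**Theorem 3.1** (Null distribution for all windows). *Let $\Lambda(\zeta)=\theta_{p,w}\,q\,\mathbb P(|\vartheta_w|\ge\zeta)$. The following statements hold under $\mathbb H_{0,t}$, uniformly over all $\Omega$ satisfying Assumption 3.1.*

*(a) As $p\to\infty$,*
$$\sup_{w\ge2}\ \sup_{\zeta>0}\ \Big|\mathbb P(\|E\|_\infty<\zeta)-e^{-\Lambda(\zeta)}\Big|\to0.$$

*(b) Fix $K>1$. If $w\ge L^{2/3}$ and $\Lambda(\zeta)\in[1/K,K]$, then*
$$\Big|\mathbb P(\|E\|_\infty<\zeta)-e^{-\Lambda(\zeta)}\Big|\le C\Big(\delta L+e^{-c(w\wedge L)^2/L}\Big).$$
*This bound remains true if $\theta_{p,w}$ is replaced by $1$.*

The factor $\theta$ acts as an extremal index: the $q$ entries of $E$ behave like $\theta q$ independent ones. For bounded degree or bounded condition number, the error in (b) is polynomially small in $p$ as soon as $w\gtrsim\log p$.

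**Corollary 3.1** (The sharp window length). *Under Assumption 3.1, uniformly over $w\ge1$,*
$$\mathbb P_{\rm FA}(T_t(\zeta^\circ))=1-(1-\pi_0)^{\theta_{p,w}}+o(1).$$
*If $w\log\log p/\sqrt{\log p}\to a\in[0,\infty]$, the limit is $1-(1-\pi_0)^{\operatorname{erf}(a/8)}$. In particular,*
$$\mathbb P_{\rm FA}(T_t(\zeta^\circ))\to\pi_0\quad\Longleftrightarrow\quad\frac{w\log\log p}{\sqrt{\log p}}\to\infty.$$

**Corollary 3.2** (A corrected critical value). *Define $\zeta^*$ by*
$$\theta_{p,w}\,q\,\mathbb P(|\vartheta_w|\ge\zeta^*)=-\log(1-\pi_0).$$
*Under Assumption 3.1, $\mathbb P_{\rm FA}(T_t(\zeta^*))\to\pi_0$ uniformly over $w\ge2$.*

A single observation gives a limit of the type found in [7, Theorem 2.3].

**Proposition 3.1.** *Let $w=1$ and define $b_p$ by $p\,\mathbb P(Z^2>b_p)=1$. Under $\mathbb H_{0,t}$ and Assumption 3.1, $\|E\|_\infty-b_p$ converges in distribution to $-\log(\Gamma_1\Gamma_2)$. Here $\Gamma_1<\Gamma_2$ are the first two points of a unit rate Poisson process on $(0,\infty)$.*

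**Remark 3.1.** The origin of $\theta$ can be described informally. An off-diagonal entry of $\sqrt wE$ is essentially the inner product of two out of $p$ Gaussian vectors in $\mathbb R^w$. Suppose that $w$ is small and this inner product reaches the critical level $x\approx2L$. The two squared lengths are then close to $x\pm\sqrt x\,Z$. On the other hand, the largest of all $p$ squared lengths is close to $x+\frac{w-1}2\log(L/w)$. Exceedances that need a longer vector contribute to the expected count, but are absent from a typical sample. The fraction that remains is $\theta$.

**Remark 3.2.** The condition $\delta\log p\to0$ cannot be weakened to $\delta\log p=O(1)$. Take $w=2$ and $R_{ij}=a/L$ for all $i\ne j$. The standardized data vectors of the nodes can be written as $\sqrt{1-a/L}\,V_i+\sqrt{a/L}\,V_0$, with independent standard Gaussian $V_0,\ldots,V_p\in\mathbb R^2$.

Let $M'$ be the value of $\sqrt2\|E\|_\infty$ computed from $V_1,\ldots,V_p$ with $R=I_p$. Since $F(x)=e^{-x}$ for $w=2$, Theorem 3.1 shows that $M'-\sqrt2\zeta^*$ is tight. Both $M'/L$ and $\max_i|V_i|^2/L$ tend to $2$ in probability. The diagonal entries of $\sqrt2E$ are at most $(\sqrt2+o_{\mathbb P}(1))L$ in absolute value. Expanding the off-diagonal entries therefore gives
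$$\sqrt2\|E\|_\infty\le M'-2a+2\sqrt{2a}\,|V_0|+o_{\mathbb P}(1).$$
For a large constant $a$, this implies $\limsup\mathbb P_{\rm FA}(T_t(\zeta^*))<\pi_0$.

### 3.1 Behavior of $T_t$ under $\mathbb H_{1,t}$

Since $\zeta^*\le\zeta^\circ$, the correction can only increase power. More explicitly, let $\Delta=w^{-1/2}\,\mathbb E(E\mid\mathbb H_{1,t})$ be the signal matrix of [12], and suppose that the post-change variances of $Y_{n,i}/\sqrt{\Omega_{ii}}$ are bounded. We have $\sqrt w\zeta^*\asymp\nu$ by (6.1) below. Applying (A.3) to the entry with the largest signal shows that $T_t(\zeta^*)$ misses the change with probability at most $2p^{-8}$ whenever
$$\|\Delta\|_\infty\ge C\Big(\sqrt{\frac{\log p}w}+\frac{\log p}w\Big).$$

## 4. Asymptotic analysis of $\hat T_t$

**Theorem 4.1.** *Suppose that $\Omega$ has at most $d_{\max}$ nonzero entries per row and spectrum in $[1/K_0,K_0]$, where $d_{\max}$ and $K_0$ are fixed. Let $\hat\Omega$ be symmetric and satisfy, with probability tending to one,*
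$$\|\hat\Omega-\Omega\|_\infty\le C\sqrt{L/N},\qquad \hat\Omega_{ij}=0\ \text{ whenever }\ \Omega_{ij}=0.\tag{4.1}$$
*If $w\ge2$ and $N/(w+\log^3p)\to\infty$, then under $\mathbb H_{0,t}$,*
$$\sup_{\zeta>0}\big|\mathbb P(\|\hat E\|_\infty<\zeta)-e^{-\Lambda(\zeta)}\big|\to0.$$
*In particular, $\mathbb P_{\rm FA}(\hat T_t(\zeta^*))\to\pi_0$.*

**Remark 4.1.** For such $\Omega$, the suitably tuned CLIME estimator has entrywise error at most $C_1\sqrt{L/N}$ with probability tending to one [5, Theorem 4]. Setting to zero its entries of absolute value at most $C_1\sqrt{L/N}$ gives (4.1). The result in [12, Theorem 4.1] concerns CLIME without thresholding and assumes $w\gg\log^3p$ and $N\gg w\log p$. These two conditions imply ours.

## 5. Concluding Remarks

The null distribution of the statistic of [12] is now determined asymptotically for every window length. The independence approximation is correct exactly above the scale $\sqrt{\log p}/\log\log p$.

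Three questions remain. We do not claim that the bound on $\kappa$ is optimal. We give no convergence rate for $w<L^{2/3}$, where the error terms in the proof decay slowly. Finally, as in [12], the false alarm probability refers to a single window, and the run length over overlapping windows is not studied.

## 6. Proofs

Put $U_i=(Y_{1,i},\ldots,Y_{w,i})/\sqrt{\Omega_{ii}}$. Under $\mathbb H_{0,t}$ these vectors are jointly Gaussian, with $\operatorname{cov}(U_i,U_j)=R_{ij}I_w$. Set
$$W_{ij}=\langle U_i,U_j\rangle-wR_{ij},\qquad\text{so that}\qquad\sqrt wE_{ij}=\frac{W_{ij}}{\sqrt{1+R_{ij}^2}}.$$
Let $d=p^\kappa$ and $\varrho=(1-r)/(1+r)$, and let $h=C_0\delta\nu$ be as in Lemma A.2.

Call nodes $i,j$ *linked*, written $i\sim j$, if $|R_{ij}|>\delta$. Each node is linked to itself. A pair $\{i,j\}$ is *remote* if no node is linked to both $i$ and $j$. The set $\mathcal I$ of remote pairs satisfies $0\le q-|\mathcal I|\le pd^2$. Define
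$$M=\sqrt w\|E\|_\infty,\qquad M_{\mathcal I}=\max_{\{i,j\}\in\mathcal I}\sqrt w|E_{ij}|.$$

We use two known results.

**Poisson approximation** [1, Theorem 1]. Let $(J_\alpha)$ be a finite family of indicators, and for each $\alpha$ let $\mathcal D_\alpha$ be a set of indices containing $\alpha$. Then
$$\Big|\mathbb P\Big(\sum_\alpha J_\alpha=0\Big)-\exp\Big(-\sum_\alpha\mathbb EJ_\alpha\Big)\Big|\le B_1+B_2+B_3,$$
where
$$B_1=\sum_\alpha\sum_{\beta\in\mathcal D_\alpha}\mathbb EJ_\alpha\,\mathbb EJ_\beta,\qquad B_2=\sum_\alpha\sum_{\beta\in\mathcal D_\alpha\setminus\{\alpha\}}\mathbb EJ_\alpha J_\beta,$$
$$B_3=\sum_\alpha\mathbb E\big|\mathbb E(J_\alpha-\mathbb EJ_\alpha\mid J_\beta,\ \beta\notin\mathcal D_\alpha)\big|.$$

**Hypercontractivity** [17]. Let $(Z_n,Z_n')$ be finitely many independent bivariate normal pairs, with standard marginals and correlations in $[-r,r]$. For nonnegative functions $\phi$ of $(Z_n)$ and $\psi$ of $(Z'_n)$,
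$$\mathbb E\phi\psi\le(\mathbb E\phi^{1+r})^{1/(1+r)}(\mathbb E\psi^{1+r})^{1/(1+r)}.$$
Note that $2/(1+r)=1+\varrho$.

Fix $K>1$. For $w\ge2$, call a level $x=\sqrt w\zeta$ *central* if $\Lambda:=\theta qF(x)\in[1/K,K]$. Let $I$ be the rate function defined in (A.1). Since $cL^{-1/2}\le\theta\le1$, Lemma A.1(a) and (A.2) show that every central level satisfies
$$I(x)=2L+O(\log L),\qquad x\asymp\nu,\qquad h/x=O(\delta).\tag{6.1}$$

We first discard the pairs that are not remote, including the diagonal.

**Lemma 6.1.** *There are $c_0,c>0$ such that, if $w\ge1$ and $x$ satisfies (6.1),*
$$\mathbb P\Big(\max_{\{i,j\}\notin\mathcal I}\sqrt w|E_{ij}|\ge(1-c_0)x\Big)\le p^{-c}.$$

*Proof.* There are at most $pd$ linked pairs. By Lemma A.1(c) and (A.2), their total contribution is at most $p^{1+\kappa-\frac43(1-c_0)^2+o(1)}$.

There are at most $pd^2$ other pairs outside $\mathcal I$. By Lemma A.2, each contributes at most $F((1-c_0)x-h)+4p^{-6}$. Their total is at most $p^{1+2\kappa-2(1-c_0)^2+o(1)}$.

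Since $\kappa<1/3$, both exponents are negative for small $c_0$. ∎

Next we reduce the problem to estimates for two independent vectors. For a central level $x$ and a cutoff $b>2h$, define
$$\mu(s)=\mathbb P(|S|\ge x-s,\ A\vee A'\le b+s),\qquad\gamma=\mathbb P\big(\sqrt{b+2h}\,|Z|\ge x-2h\big),$$
and the three error terms
$$\varepsilon_1=\max_\pm|q\mu(\pm2h)-\Lambda|,\qquad\varepsilon_2=p\gamma,$$
$$\varepsilon_3=\min\big\{pG(b),\ p^2\,\mathbb P(|S|\ge x-2h,\ A>b-2h)\big\}.$$

**Proposition 6.1.** *If $\varepsilon_1,\varepsilon_2\le1$, then*
$$|\mathbb P(M_{\mathcal I}<x)-e^{-\Lambda}|\le C(\varepsilon_1+\varepsilon_2+\varepsilon_3+p^{-c}).$$
*The same bound holds for $M$.*

*Proof.* By Lemma 6.1 it suffices to treat $M_{\mathcal I}$. For $\alpha=\{i,j\}\in\mathcal I$, let
$$J_\alpha(s)=\mathbb 1\big(|W_{ij}|\ge x-s,\ |U_i|^2\vee|U_j|^2\le b+s\big),\qquad J_\alpha=J_\alpha(0).$$
Lemma A.2, applied to $\{i\}$ and $\{j\}$, gives
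$$\mu(s-h)-4p^{-6}\le\mathbb EJ_\alpha(s)\le\mu(s+h)+4p^{-6}.$$
Consequently $\mathbb EJ_\alpha\le Cp^{-2}$, and
$$\sum_\alpha\mathbb EJ_\alpha=\Lambda+O(\varepsilon_1+d^2/p),\qquad\sum_\alpha\mathbb E[J_\alpha(h)-J_\alpha(-h)]\le2\varepsilon_1+8p^{-4}.\tag{6.2}$$

*Step 1: the effect of truncation.* Suppose that $M_{\mathcal I}\ge x$ and $\sum J_\alpha=0$. Then some remote pair has $|W_{ij}|\ge x$ and $|U_i|^2>b$. A union bound over nodes bounds the probability of this by $pG(b)$. A union bound over ordered pairs, with Lemma A.2, gives the other term of $\varepsilon_3$ up to $4p^{-4}$.

Suppose instead that $M_{\mathcal I}<x$ and $J_\alpha=1$ for some $\alpha=\{i,j\}$. Then $|W_{ij}|<x\sqrt{1+\delta^2}\le x+h$, so $J_\alpha(-h)=0$. The probability of this is bounded by (6.2).

It remains to estimate $\mathbb P(\sum J_\alpha=0)$. Let $\mathcal D_\alpha$ consist of the remote pairs with an endpoint linked to an endpoint of $\alpha$. Since $|\mathcal D_\alpha|\le2dp$, we have $B_1\le Cd/p$.

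*Step 2: the term $B_2$.* Write $\alpha=\{i,j\}$ and $\beta=\{k,l\}\in\mathcal D_\alpha\setminus\{\alpha\}$, with $i\sim k$. Both pairs are remote, so no node of $\{i,k\}$ is linked to a node of $\{j,l\}$. Apply Lemma A.2 to make these two groups independent. If $j\not\sim l$, apply it once more to make node $j$ independent of the others. Denoting the resulting vectors by $\tilde U$, we obtain
$$\mathbb EJ_\alpha J_\beta\le\mathbb E\,H(\tilde U_i,\tilde U_j)H(\tilde U_k,\tilde U_l)+8p^{-6},\tag{6.3}$$
where
$$H(v,v')=\mathbb 1\big(|\langle v,v'\rangle|\ge x-2h,\ |v|^2\vee|v'|^2\le b+2h\big).$$
The function $g(v)=\mathbb EH(v,V')$ satisfies $g\le\gamma\le1/p$ and $\mathbb Eg(V)=\mu(2h)\le Cp^{-2}$. We bound the expectation on the right of (6.3) in four cases.

1. Suppose $j\not\sim l$ and $i=k$. There are at most $p^3$ such terms. Each equals $\mathbb Eg(V)^2\le C\gamma p^{-2}$.

2. Suppose $j\not\sim l$ and $i\ne k$. There are at most $p^3d$ such terms. Each equals $\mathbb Eg(\tilde U_i)g(\tilde U_k)$. By hypercontractivity this is at most $(\gamma^r\mu(2h))^{2/(1+r)}\le Cp^{-3-\varrho}$.

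3. Suppose $j\sim l$ and exactly one of $i=k$, $j=l$ holds. There are at most $2p^2d$ such terms. Conditioning on the shared vector and applying hypercontractivity to the other two gives the bound $\mathbb Eg(V)^{1+\varrho}\le Cp^{-2-\varrho}$.

4. Suppose $j\sim l$, $i\ne k$ and $j\ne l$. There are at most $p^2d^2$ such terms. Hypercontractivity in $\mathbb R^{2w}$ gives the bound $\mu(2h)^{1+\varrho}\le Cp^{-2-2\varrho}$.

Since $\kappa<\varrho$, summing yields $B_2\le C(\varepsilon_2+p^{-c})$.

*Step 3: the term $B_3$.* Fix $\alpha$. Apply Lemma A.2 with $\mathcal A=\alpha$ and with $\mathcal B$ the set of nodes linked to neither endpoint of $\alpha$. Let $\mathbf J=(J_\beta)_{\beta\notin\mathcal D_\alpha}$, and let $\tilde{\mathbf J}$ be the same family computed from $\tilde U$. Then $\tilde{\mathbf J}$ has the law of $\mathbf J$ and is independent of $J_\alpha$. For any function $\phi$ with $|\phi|\le1$,
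$$\mathbb E(J_\alpha-\mathbb EJ_\alpha)\phi(\mathbf J)=\mathbb EJ_\alpha[\phi(\mathbf J)-\phi(\tilde{\mathbf J})]\le2\,\mathbb P(J_\alpha=1,\ \mathbf J\ne\tilde{\mathbf J}).$$
Outside an event of probability $4p^{-6}$, both $J_\beta$ and $\tilde J_\beta$ lie between $\tilde J_\beta(-h)$ and $\tilde J_\beta(h)$ for every $\beta\notin\mathcal D_\alpha$. These two bounds are independent of $J_\alpha$. By (6.2),
$$\mathbb P(J_\alpha=1,\ \mathbf J\ne\tilde{\mathbf J})\le(2\varepsilon_1+8p^{-4})\,\mathbb EJ_\alpha+4p^{-6}.$$
Taking the supremum over $\phi$ and summing over $\alpha$ gives $B_3\le C(\varepsilon_1+p^{-4})$.

The Poisson approximation bound and (6.2) complete the proof. ∎

**Proof of Theorem 3.1.** Both functions of $\zeta$ in (a) are monotone, and $\Lambda(\zeta)$ decreases continuously from $\theta q$ to $0$, where $\theta q\to\infty$. It is therefore enough to prove uniform convergence at central levels for each fixed $K$, and then let $K\to\infty$. We choose the cutoff $b$ differently in two ranges of $w$.

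*Long windows: $w\ge L^{2/3}$.* Put $m=w\wedge L$ and $y=x-2h$, and define $b$ by
$$\frac{x^2}{2b}=L+\frac m{12}.$$
By (6.1), $b\asymp w+L\ge\nu$, so $h/b=O(\delta)$. Hence
$$\frac{y^2}{2(b\pm2h)}=L+\frac m{12}+o(1),\qquad I(y)=2L+O(\log L).$$
The bound $\mathbb P(|Z|\ge z)\le e^{-z^2/2}$ gives $\varepsilon_2\le2e^{-m/12}$.

Let $u=u(y)$ be as in (A.1). Since $u\ge I(y)\ge L$,
$$yI'(y)=u=I(y)+\frac w2\log\Big(1+\frac uw\Big)\ge I(y)+\frac{\log2}{2}\,m\ge I(y)+\frac m3.$$
By convexity, $I((1+s)y)\ge(1+s)I(y)+sm/3$ for $0<s\le1$. Conditioning on $A$ and using Lemma A.1(a), we get
$$\begin{aligned}\mathbb P(|S|\ge y,\ A>b-2h)&\le\mathbb E\,e^{-y^2/(2A)}\mathbb 1(A>b-2h)\\&\le\exp\Big(\frac{(2s+s^2)y^2}{2(b-2h)}\Big)\,\mathbb Ee^{-(1+s)^2y^2/(2A)}\\&\le\exp\Big(-2L-\frac{sm}6+2s^2L+O(\log L)\Big).\end{aligned}$$
Take $s=m/(24L)$. The exponent becomes $-2L-m^2/(288L)+O(\log L)$. Since $m^2/L\ge L^{1/3}$,
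$$\varepsilon_3\le p^2\,\mathbb P(|S|\ge y,\ A>b-2h)\le e^{-cm^2/L}.$$

The same estimate shows that $q\mu(\pm2h)=qF(x\mp2h)+O(e^{-cm^2/L})$. Also,
$$1-\theta\le e^{-\tau^2}\le e^{-(w-1)^2/(16L)},$$
so $qF(x)=\Lambda+O(e^{-cm^2/L})$. Lemma A.1(b) gives $qF(x\mp2h)=qF(x)+O(\delta L+1/p)$. Therefore $\varepsilon_1\le C(\delta L+e^{-cm^2/L})$.

Since $p^{-c}\le e^{-cm^2/L}$, Proposition 6.1 proves both assertions of (b), and it proves (a) in this range.

*Short windows: $2\le w<L^{2/3}$.* Put $\ell=\log(L/w)\ge\frac13\log L$ and $\eta=(\log L)^{-1/2}$. Define $b$ by $pG(b)=\eta$. Then $\varepsilon_3\le\eta\to0$.

We first locate $x$ and $b$. Since $\operatorname{erf}(\tau)\asymp\tau\wedge1$,
$$c\log L\le\theta\sqrt L\le Cw\log L.\tag{6.4}$$
Stirling's formula gives, uniformly for $a\in[L,3L]$,
$$\log f(a)=-\frac a2+\frac{w\ell}2-\log L+O(w).$$
As $w\ell=o(L)$, Lemma B.1(a) and the monotonicity of $F$ and $G$ show that $x\sim b\sim2L$. More precisely, they give
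$$x=2L+\frac{w\ell}2-\log L+\log\theta+O(w),$$
$$b=2L+w\ell-2\log L+O(w+\log\log L).$$
By (6.4), $\log\theta=-\frac12\log L+O(w+\log\log L)$. Subtracting,
$$b-x=\frac{w-1}2\,\ell+O(w+\log\log L)\sim\frac{w-1}2\,\ell.\tag{6.5}$$
Thus $w=o(b-x)$, $b-x=o(x)$ and $(b-x)/\sqrt{2x}\sim\tau$.

In this range $h=O(\delta L)=o(1)$, so these relations persist when $(x,b)$ is replaced by $(x\mp2h,b\pm2h)$. Lemma B.1(b), Lemma A.1(b) and the concavity of $\operatorname{erf}$ on $[0,\infty)$ now give
$$\mu(\pm2h)\sim F(x\mp2h)\operatorname{erf}\big((1+o(1))\tau\big)\sim\theta F(x).$$
Hence $\varepsilon_1\to0$.

It remains to bound $\varepsilon_2$. Put $y=x-2h$ and $a=b+2h$. The form of $f$ gives the identity
$$f(a)\,e^{-y^2/(2a)}=f(y)\,e^{-y/2}\,(a/y)^{w/2-1}\,e^{-(a-y)^2/(2a)}.$$
The product of the last two factors is at most $1$. Indeed, $(a/y)^{w/2-1}\le e^{w(a-y)/(2y)}$, while $w=o(a-y)$ and $a\sim y$. By Mills' inequality and Lemma B.1(a),
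$$\gamma\le\frac{C}{\sqrt L}\,e^{-y^2/(2a)}\le\frac{C\,F(y)}{\sqrt L\,f(a)}\le\frac{C\,F(x)}{\sqrt L\,G(b)}\le\frac C{p\,\eta\,\theta\sqrt L}.$$
By (6.4), $\varepsilon_2\le C/(\eta\log L)=C\eta\to0$. Proposition 6.1 proves (a). ∎

**Proof of Proposition 3.1.** We have $b_p=2L-\log L+O(1)$, and $pG(b_p+2s)\to e^{-s}$ locally uniformly in $s$. Let $D$ be a finite union of intervals that is bounded below. Apply the Poisson approximation bound to the indicators of $(U_i^2-b_p)/2\in D$, with $\mathcal D_i=\{j:j\sim i\}$.

The sum of their means tends to $\int_De^{-s}ds$, and $B_1=O(d/p)$. Hypercontractivity gives $B_2=O(dp^{-\varrho})$. Since $h\to0$, the probability that $(U_j^2-b_p)/2$ lies within $h$ of the boundary of $D$ is $o(1/p)$. The coupling in Step 3 above therefore gives $B_3\to0$.

Convergence of these means and avoidance probabilities implies that the points $(U_i^2-b_p)/2$ converge to a Poisson process of intensity $e^{-s}ds$ (Kallenberg's criterion, [14, Theorem A.1]). As half-lines are allowed for $D$, the two largest points converge jointly to $-\log\Gamma_1$ and $-\log\Gamma_2$. Thus $\max_{i\ne j}|U_iU_j|-b_p$ converges in distribution to $-\log(\Gamma_1\Gamma_2)$.

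The bound on $B_2$ shows that the maximizing pair is unlinked with probability tending to one. Uniformly over unlinked pairs, $|E_{ij}|=|U_iU_j|+o_{\mathbb P}(1)$. Linked pairs are negligible by Lemma 6.1 with $x=b_p$, which satisfies (6.1). ∎

**Proof of Corollaries 3.1 and 3.2.** For $w\ge2$, substitute $\zeta^\circ$ and $\zeta^*$ in Theorem 3.1(a).

For $w=1$ we have $\theta=0$. Formula (B.1) gives $F(x)\ge cx^{-1/2}e^{-x}$ for large $x$, so $\zeta^\circ\ge2L-\frac12\log L-O(1)$. Thus $\zeta^\circ-b_p\to\infty$, and the false alarm probability tends to $0$ by Proposition 3.1.

Now suppose that $w\log L/\sqrt L\to a$. If $0<a<\infty$, then $\log(e+L/w)\sim\frac12\log L$, so $\tau\to a/8$. If $a=0$, then $\tau\le w\log(e+L)/(4\sqrt L)\to0$. If $a=\infty$, then $\tau\to\infty$, because $\tau\ge(w-1)\log L/(12\sqrt L)$ for $w\le L^{2/3}$ and $\tau\ge(w-1)/(4\sqrt L)$ always. The stated equivalence follows by passing to subsequences. ∎

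**Proof of Theorem 4.1.** Assumption 3.1 holds with $\delta=0$. As before, it suffices to consider central levels $x$. Put $\epsilon=\sqrt{L/N}$. The condition on $N$ gives
$$\epsilon L\to0,\qquad w\epsilon=o(\nu),\qquad\text{and hence}\qquad w\epsilon^2=o(\nu/L).$$

Let $\Pi=\hat\Omega-\Omega$ and $D=\sum_{n=1}^wX_{t+n}X_{t+n}^\top-w\Sigma$. With probability tending to one, (4.1) holds and, by (A.3), $\|D\|_\infty\le C\nu$. We work on this event.

The matrix of numerators in (2.1) is $\Omega D\Omega$ for $E$. For $\hat E$ it is
$$\hat\Omega D\hat\Omega+w(\Pi+\Pi\Sigma\Pi).$$
The rows of $\Omega$ and $\Pi$ have $\ell_1$ norms $O(1)$ and $O(\epsilon)$ respectively. Corresponding denominators have ratio $1+O(\epsilon)$. Therefore
$$\sqrt w\,|\hat E_{ij}-E_{ij}|\le C(\epsilon\nu+w\epsilon^2+w|\Pi_{ij}|).$$

The right side is $o(x)$ for all entries. By Lemma 6.1, the entries of $\sqrt w\hat E$ outside $\mathcal I$ stay below $x$ in absolute value with probability tending to one.

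On remote pairs $\Pi_{ij}=0$, so the right side is $o(x/L)$. By Lemma A.1(b), moving $x$ by $o(x/L)$ changes $\Lambda$ by $o(1)$. Theorem 3.1(a), which holds for $M_{\mathcal I}$ at central levels by Lemma 6.1, now gives the result. ∎

## Appendix A. Auxiliary technical results

For $x>0$, let $u=u(x)>0$ solve $u(u+w)=x^2$. Define
$$I(x)=\sup_{0\le\lambda<1}\Big\{\lambda x+\frac w2\log(1-\lambda^2)\Big\}=u-\frac w2\log\Big(1+\frac uw\Big).\tag{A.1}$$
The supremum is attained at $\lambda=u/x$. Thus $I$ is convex, and
$$xI'(x)=u,\qquad\frac u2\le I(x)\le u,\qquad s^2I(x)\le I(sx)\le sI(x)\quad(0<s\le1).\tag{A.2}$$
The last inequalities follow by integrating $1\le xI'(x)/I(x)\le2$.

**Lemma A.1.** *Let $w\ge1$ and $x>0$.*

*(a) For an absolute constant $c>0$,*
$$c(1+I(x))^{-3}e^{-I(x)}\le F(x)\le\mathbb Ee^{-x^2/(2A)}\le e^{-I(x)}.$$

*(b) For $0\le\epsilon\le1/2$, we have $F((1-\epsilon)x)\le e^{24\epsilon L}F(x)+p^{-3}$.*

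*(c) Under $\mathbb H_{0,t}$, every entry satisfies $\mathbb P(\sqrt w|E_{ij}|\ge x)\le2e^{-2I(x)/3}$, whatever the value of $R_{ij}\in[-1,1]$.*

*Proof.* (a) The variable $S$ has the law of $\sqrt AZ$, with $Z$ independent of $A$. This gives the middle inequality. The last one follows from $x^2/(2A)\ge\lambda x-\lambda^2A/2$ and $\mathbb Ee^{\lambda^2A/2}=(1-\lambda^2)^{-w/2}$.

For the lower bound, set $a=w+u$, so that $x^2/a=u$. Then
$$F(x)\ge\mathbb P(|Z|\ge\sqrt u)\,G(a)\ge c(1+u)^{-1/2}e^{-u/2}G(a).$$
By Stirling's formula, $f(s)\ge c\sqrt w\,s^{-1}e^{-I_\chi(s)}$, where $I_\chi(s)=\frac12(s-w-w\log(s/w))$. Let $v=\sqrt w/(1+u)$. For $s\in[a,a+v]$ we have $s\le2w(1+u)$ and
$$I_\chi(s)\le I_\chi(a)+\frac{v(u+v)}{2w}\le I_\chi(a)+1.$$
Integrating over this interval gives $G(a)\ge c(1+u)^{-2}e^{-I_\chi(a)}$. Finally, $u/2+I_\chi(a)=I(x)$ and $u\le2I(x)$.

(b) Let $Z'=Z/(1-\epsilon)$, so that $F((1-\epsilon)x)=\mathbb P(\sqrt A|Z'|\ge x)$. The ratio of the density of $Z'$ to that of $Z$ is at most $e^{\epsilon z^2}$ at the point $z$. Use this bound on $\{z^2\le24L\}$, and note that $\mathbb P(Z'^2>24L)\le\mathbb P(Z^2>6L)\le p^{-3}$.

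(c) With $\rho=R_{ij}$, the variable $\sqrt wE_{ij}$ has the law of $a_+(A-w)+a_-(A'-w)$, where
$$a_\pm=\frac{\rho\pm1}{2\sqrt{1+\rho^2}},\qquad a_+^2+a_-^2=\frac12.$$
For $k\ge2$ we have $|a_+|^k+|a_-|^k\le2^{-k/2}$. Hence, for $0\le s<1/\sqrt2$, the logarithm of its moment generating function at $\pm s$ is at most $w\psi(s)$, where
$$\psi(s)=\sum_{k\ge2}\frac{(\sqrt2s)^k}{2k},\qquad\psi'(s)=\frac s{1-\sqrt2s}.$$
For $0\le\lambda<1$ we have $\psi(2\lambda/3)\le-\frac13\log(1-\lambda^2)$. Indeed, both sides vanish at $0$, and the inequality between their derivatives reduces to $(\sqrt2\lambda-1)^2\ge0$. Apply Chernoff's bound with $s=2\lambda/3$ and optimize over $\lambda$. ∎

We also need Bernstein's inequality in the following form. If $(\xi_n,\xi_n')$, $n\le w$, are i.i.d. centered bivariate Gaussian pairs with standard deviations $\sigma,\sigma'$, then for an absolute constant $C$,
$$\mathbb P\Big(\Big|\sum_{n\le w}(\xi_n\xi_n'-\mathbb E\xi_n\xi_n')\Big|>C\sigma\sigma'\nu\Big)\le2p^{-8}.\tag{A.3}$$

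**Lemma A.2** (Decoupling). *There is a constant $C_0=C_0(r)$ such that the following holds with $h=C_0\delta\nu$. Let $(U_k)$ be at most $p$ jointly Gaussian centered vectors with $\operatorname{cov}(U_k,U_l)=R_{kl}I_w$, where $R_{kk}=1$ and $|R_{kl}|\le r$ for $k\ne l$. Let $\mathcal A,\mathcal B$ be disjoint index sets with $|\mathcal A|\le2$ and $|R_{ak}|\le\delta$ for all $a\in\mathcal A$, $k\in\mathcal B$.*

*Then, on an extended probability space, there is a Gaussian family $\tilde U$ with the following properties. First, $\tilde U_{\mathcal A}=U_{\mathcal A}$. Second, $\tilde U_{\mathcal B}$ has the law of $U_{\mathcal B}$ and is independent of $U_{\mathcal A}$. Third,*
$$\mathbb P\Big(\max_{k,l\in\mathcal A\cup\mathcal B}|\tilde W_{kl}-W_{kl}|>h\Big)\le4p^{-6},$$
*where $W$ and $\tilde W$ are the Gram matrices of $U$ and $\tilde U$, each centered at its own mean.*

*Proof.* For $k\in\mathcal B$, Gaussian regression gives $U_k=\sum_{a\in\mathcal A}c_{ka}U_a+U_k^\circ$, where $(U_k^\circ)_{k\in\mathcal B}$ is independent of $U_{\mathcal A}$. Take a copy $U'_{\mathcal A}$ of $U_{\mathcal A}$ that is independent of $U$, and set
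$$\tilde U_k=\sum_{a\in\mathcal A}c_{ka}U_a'+U_k^\circ\qquad(k\in\mathcal B).$$
With $\tilde U_{\mathcal A}=U_{\mathcal A}$, the first two properties hold. Each coordinate of $\tilde U_k-U_k$ has variance
$$2R_{k\mathcal A}R_{\mathcal A\mathcal A}^{-1}R_{\mathcal Ak}\le\frac{4\delta^2}{1-r}.$$
Apply (A.3) to the two terms on the right of
$$\langle\tilde U_k,\tilde U_l\rangle-\langle U_k,U_l\rangle=\langle\tilde U_k-U_k,\tilde U_l\rangle+\langle U_k,\tilde U_l-U_l\rangle,$$
and take a union bound over $k$ and $l$. ∎

The case $k=l$ of the lemma controls the change in the squared lengths.

## Appendix B. The lengths of two Gaussian vectors with a large inner product

The vectors $V_\pm=(V\pm V')/\sqrt2$ are independent and standard Gaussian, and $2S=|V_+|^2-|V_-|^2$. Hence, for every $w\ge1$ and $x>0$,
$$F(x)=2\,\mathbb E\,G(2x+|V_-|^2).\tag{B.1}$$

**Lemma B.1.** *Let $w\ge2$.*

*(a) If $x\ge2w$, then $2f(x)\le G(x)\le4f(x)$ and*
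$$2f(x)e^{-x/2}\le F(x)\le2^{w/2+2}f(x)e^{-x/2}.$$

*(b) Along any sequence with $b>x$, $w=o(b-x)$ and $b-x=o(x)$,*
$$\mathbb P\big(A\vee A'\le b\ \big|\ |S|\ge x\big)\sim\operatorname{erf}\Big(\frac{b-x}{\sqrt{2x}}\Big).$$

Part (b) asserts that the ratio of the two sides tends to one, even when both tend to zero.

*Proof.* (a) On $[2w,\infty)$ we have $-\frac12\le(\log f)'\le-\frac14$. Integrating gives $2f\le G\le4f$ there, and also
$$e^{-s/2}\le\frac{G(a+s)}{G(a)}\le e^{-s/4}\qquad(a\ge2w,\ s\ge0).\tag{B.2}$$
Since $\mathbb Ee^{-|V_-|^2/2}=2^{-w/2}$, (B.1) yields $2^{1-w/2}G(2x)\le F(x)\le2G(2x)$. The claim follows from $f(2x)=2^{w/2-1}f(x)e^{-x/2}$.

(b) By the symmetry $V'\mapsto-V'$, we may condition on $S\ge x$. Put
$$z=\frac{\langle V_+,V_-\rangle}{|V_+|},\qquad\chi=|V_-|^2-z^2,\qquad\xi=S-x.$$
Before conditioning, $|V_+|^2$, $z$ and $\chi$ are independent, and $z$ is standard normal. We have $|V_+|^2=2x+2\xi+\chi+z^2$. Since $A$ and $A'$ equal $S+|V_-|^2\pm\langle V_+,V_-\rangle$,
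$$A\vee A'=x+\xi+\chi+z^2+|z|\sqrt{2x+2\xi+\chi+z^2}.\tag{B.3}$$

Given $\xi\ge0$ and $\chi$, the density of $z$ is proportional to $f(2x+2\xi+\chi+z^2)e^{-z^2/2}$, and therefore to
$$\Big(1+\frac{z^2}{2x+2\xi+\chi}\Big)^{w/2-1}e^{-z^2}.$$
This function lies between $e^{-z^2}$ and $e^{-(1-\omega)z^2}$, where $\omega=w/(4x)\to0$. It follows that, for all $s>0$ and on $\{\xi\ge0\}$,
$$\sqrt{1-\omega}\,\operatorname{erf}(s)\le\mathbb P(|z|\le s\mid\xi,\chi)\le\frac{\operatorname{erf}(s)}{\sqrt{1-\omega}}.\tag{B.4}$$

Let $s_0=(b-x)/\sqrt{2x}$. By (B.3), $A\vee A'\le b$ forces $|z|\le s_0$. The upper bound now follows from (B.4).

For the lower bound, (B.2) gives $\mathbb E(\xi\mid S\ge x)\le2$. Conditioning on $S\ge x$ reweights the law of $|V_-|^2$ by the decreasing function $G(2x+\cdot)$, so $\mathbb E(\chi\mid S\ge x)\le w$. Fix $\epsilon\in(0,1/2)$. By Markov's inequality, the event $\{\xi+\chi\le\epsilon(b-x)\}$ has conditional probability tending to one.

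Suppose that this event occurs and that $|z|\le(1-2\epsilon)s_0$. Then $z^2\le(b-x)^2/(2x)=o(b-x)$, and the square root in (B.3) equals $(1+o(1))\sqrt{2x}$. Consequently
$$A\vee A'\le x+(1-\epsilon+o(1))(b-x)\le b.$$
By (B.4) and the concavity of $\operatorname{erf}$, the probability in (b) is at least $(1-o(1))(1-2\epsilon)\operatorname{erf}(s_0)$. Letting $\epsilon\downarrow0$ completes the proof. ∎
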